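# When Working Harder Does Not Pay: Tight Worst-Case Rates of Decoupled Asynchronous Proximal SGD for Four Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled asynchronous proximal stochastic gradient descent (DAP-SGD), due to Li, Xu, Zhong and Ling, moves the proximal step from the master to the workers. This paper determines, up to absolute constants, its optimally tuned worst-case error for the four regularizers that they consider. The loss is $L$-smooth and $\mu$-strongly convex with $\kappa=L/\mu$, the gradient variance is at most $C_f$, the regularizer has Lipschitz constant $\sqrt{C_h}$, and the delays are at most $\tau$ and independent of the samples. After $T\ge\kappa\tau$ updates from a prescribed ball around the solution, the mean squared error is of order $(C_f/T+C_h\Psi)/\mu^2$. Here $\Psi=\kappa\tau^2/T^2$ for the $L_1$ norm, the group lasso and the nuclear norm, whereas $\Psi=\min\{\tau/T,\kappa m^2\tau^2/T^2\}$ for the fused lasso in $\mathbb R^m$. The lower bounds require $\kappa,\tau\ge3$ and a regularizer of size at least five. They cover all nonincreasing step-sizes not exceeding $1/L$ and all fixed averages of the iterates. Thus, when $C_f$ and $C_h$ are comparable, the nuclear norm admits linear speedup up to about $\sqrt{T/\kappa}$ workers, while the fused lasso on long signals admits only a constant speedup in the worst case. For small constant step-sizes and large $\tau$, we also obtain a fused lasso lower bound under round-robin delays.

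## 1 Introduction

Many estimators in machine learning are solutions of a composite problem

$$\min_x\ f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

in which $f_i$ is the loss on one sample and $h$ is a non-smooth regularizer. We denote the solution by $x^*$.

Asynchronous algorithms solve (1) with many workers, at the price of updates that are up to $\tau$ iterations old [2, 3]. For smooth objectives the delay affects only lower-order terms. Arjevani, Shamir and Srebro [4] give a tight analysis for quadratics, and Stich and Karimireddy [5] treat general smooth functions. The delay also affects only lower-order terms when the master evaluates the proximal operator of $h$. For that method, Feyzmahdavian, Aytekin and Johansson [6] prove an $O(1/T+\tau^4/T^2)$ bound under strong convexity, and it does not involve the size of the subgradients of $h$. For general non-smooth objectives, in contrast, the delay multiplies the iteration complexity [7, 8]. The corresponding lower bounds hide the non-smooth function from the algorithm, so they do not apply to a known regularizer whose proximal operator is evaluated exactly.

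Li et al. [1] observe that the proximal step can overload the master, and propose DAP-SGD, in which the workers perform it. They study the $L_1$ norm, the group lasso, the fused lasso and the nuclear norm. They prove an $O(\log T/T)$ rate for diminishing step-sizes and an ergodic $O(1/\sqrt T)$ rate for a constant step-size. A variance-reduced variant is proposed in [9].

The constants in the proofs of [1] grow at least linearly in $\tau$, as for a general non-smooth objective. Those bounds therefore do not show that many workers are faster than one. They also depend on the regularizer only through its Lipschitz constant. This paper asks how much of this loss belongs to the algorithm, and finds that the answer depends on the regularizer.

Under the assumptions of Section 4, the contributions are the following.

- For the $L_1$ norm, the group lasso and the nuclear norm, the delay term is $O(\kappa C_h\tau^2/(\mu^2T^2))$, with no logarithm and no further dependence on the dimension (Theorem 1).
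- For the fused lasso on long signals, the worst-case delay term is $\Omega(C_h\tau/(\mu^2T))$. This holds for noiseless quadratics and every nonincreasing step-size sequence bounded by $1/L$, when $\kappa,\tau\ge3$ and $T\ge\kappa\tau$ (Theorem 2). In this range the upper and lower bounds match for all four regularizers of size at least five (Corollary 1).
- For the fused lasso with a small constant step-size and large $\tau$, irregular delays are not needed. Round-robin workers already attain the term $\tau\eta C_h/\mu$ of the ergodic bound in [1] when the signal is long (Theorem 3).

## 2 Decoupled Asynchronous Proximal Stochastic Gradient Descent (DAP-SGD)

Let $\mathrm{Prox}_{\eta,h}(x)=\arg\min_y\|y-x\|^2/(2\eta)+h(y)$. Update $t$ is computed by a worker that read the parameter and the step-size at time $d(t)\le t$ and drew the sample $i_t$. The master adds the increment returned by the worker:

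$$x_t'=\mathrm{Prox}_{\eta_{d(t)},h}\big(x_{d(t)}-\eta_{d(t)}\nabla f_{i_t}(x_{d(t)})\big),\qquad x_{t+1}=x_t+x'_t-x_{d(t)}.\tag{2}$$

Norms are Euclidean, or Frobenius for matrices, and $[x]_j$ is a coordinate of $x$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants from here on.

### The Four Regularizers

For each regularizer we record its *size* $N$ and the largest squared norm $C_h$ of a subgradient.

**$L_1$ regularization.** $h(x)=\lambda\|x\|_1$ on $\mathbb R^m$. Here $N=m$ and $C_h=\lambda^2N$.

**Group lasso regularization.** $h(x)$ is $\lambda$ times the sum of the Euclidean norms of $N$ groups that partition the coordinates. Here $C_h=\lambda^2N$.

**Nuclear norm regularization.** $h(X)=\lambda\|X\|_*$ on $\mathbb R^{m_1\times m_2}$. Here $N=\min\{m_1,m_2\}$ and $C_h=\lambda^2N$.

**Fused lasso regularization.** $h(x)=\lambda\|Rx\|_1$ on $\mathbb R^m$, $m\ge2$, where $[Rx]_j=[x]_j-[x]_{j+1}$. This is the simplified fused lasso of [1]. Here $N=m$ and $C_h=\lambda^2(4m-6)$.

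## 3 Stale Proximal Steps at a Kink

This section describes the ideas informally. The proofs do not depend on it.

Suppose that several workers read a point close to a kink of $h$. Each of them corrects the same deviation, so the master overshoots. The iterates then oscillate with an amplitude of about $\tau\eta\lambda$ per coordinate, as in a relay system with delay [10].

For the $L_1$ norm, this oscillation stays near the kink. For the fused lasso, neighboring differences can oscillate in opposite phases. The resulting zigzag acts as a dither [11], which weakens the penalty on slopes smaller than $\tau\eta\lambda$. Such slopes add up along the signal, and a ramp of length $\ell$ produces errors $\ell$ times larger than the oscillation. Our lower bounds construct these ramps.

Our upper bound measures progress after the oscillation has been removed by a thresholding map. The potential function has the form used in regularized dual averaging [12], and fitting a region to the kinks is reminiscent of invariant regions for error diffusion [13]. For the fused lasso we threshold with the clustered lasso penalty [14]. The nuclear norm is the hardest case, because stale subgradients need not share singular vectors with the current iterate. We fix one current singular pair and control its interaction with the whole history by an exponentially weighted sum. The logarithm in [1] is removed by the standard device of polynomial weights [15].

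## 4 Convergence Analysis

This section states the results, and the appendix proves them. The first three assumptions are those of [1].

**Assumption 1. Smoothness and strong convexity.** $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. We write $\kappa=L/\mu$.

**Assumption 2. Bounded variance.** $\mathbb E\|\nabla f_i(x)-\nabla f(x)\|^2\le C_f$ for all $x$, where $i$ is uniform.

**Assumption 3. Bounded subgradients.** $h$ is finite and convex, and its subgradients have squared norm at most $C_h$. For the four regularizers, $C_h$ has the value given in Section 2.

The last assumption makes the model of asynchrony explicit.

**Assumption 4. Bounded delay.** The read times are fixed in advance and satisfy $\max\{0,t-\tau\}\le d(t)\le t$ for an integer $\tau\ge1$. The samples $i_t$ are independent and uniform.

Define

$$\Psi_h=\begin{cases}\kappa\tau^2/T^2&\text{for the }L_1\text{ norm, group lasso and nuclear norm},\\ \min\{\tau/T,\ \kappa m^2\tau^2/T^2\}&\text{for the fused lasso}.\end{cases}$$

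**Theorem 1.** *There is an absolute constant $K$ with the following property. Suppose that Assumptions 1–4 hold, $h$ is one of the four regularizers, and $\eta_t=24/(\mu(t+K\kappa\tau))$. Then for every $T\ge1$,*

$$\mathbb E\|x_T-x^*\|^2\lesssim\Big(\frac{\kappa\tau}T\Big)^3\|x_0-x^*\|^2+\frac{C_f}{\mu^2T}+\frac{C_h}{\mu^2}\Psi_h.$$

*For any other $h$ satisfying Assumption 3, the bound holds with $\tau/T$ in place of $\Psi_h$.*

**Theorem 2.** *Let $h$ be one of the four regularizers, with $N\ge5$. Let $\kappa\ge3$, $\tau\ge3$, $T\ge\kappa\tau$ and $1/L\ge\eta_0\ge\eta_1\ge\dots>0$. There are a noiseless quadratic $f$ satisfying Assumption 1, read times satisfying Assumption 4, and a point $x_0$ with $\|x_0-x^*\|^2\le4C_h/(\mu L)$, such that*

$$\|x-x^*\|^2\gtrsim\frac{C_h}{\mu^2}\Psi_h\qquad\text{for every }x\in\mathrm{conv}\{x_0,\dots,x_T\}.$$

To combine the two theorems, fix $h,\mu,L,C_f,\tau$ and $T$. A *tuning* consists of positive nonincreasing step-sizes with $\eta_0\le1/L$ and a fixed convex combination $\hat x$ of $x_0,\dots,x_T$. An *instance* consists of losses and read times satisfying the assumptions, and a starting point with $\|x_0-x^*\|^2\le(4C_h+C_f/\tau)/(\mu L)$.

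**Corollary 1.** *For each of the four regularizers, if $N\ge5$, $\kappa\ge3$, $\tau\ge3$ and $T\ge\kappa\tau$, then*

$$\inf_{\text{tunings}}\ \sup_{\text{instances}}\ \mathbb E\|\hat x-x^*\|^2\asymp\frac{C_f}{\mu^2T}+\frac{C_h}{\mu^2}\Psi_h.$$

As in [1], regard $\tau$ as the number of workers, and suppose that $C_f\asymp C_h$. For the $L_1$ norm, the group lasso and the nuclear norm, the error has the serial order $C_f/(\mu^2T)$ exactly when $\tau\lesssim\sqrt{T/\kappa}$. For the fused lasso with $m^2\ge T/(\kappa\tau)$, the error has order $\tau C_f/(\mu^2T)$, which a single worker attains with $T/\tau$ updates.

The delays in Theorem 2 are chosen with knowledge of the step-sizes. The next result uses the fixed round-robin pattern and a perfectly conditioned loss.

**Theorem 3.** *There are absolute constants $\tau_0$ and $c_0>0$ with the following property. Let $h$ be the fused lasso with $m\ge6$, let $\tau\ge\tau_0$ and $d(t)=\max\{0,t-\tau\}$, and let $\eta_t=\eta$ with $0<\mu\tau\eta\le c_0$. There are $a$ and $x_0$ such that, for the noiseless loss $f(x)=\frac\mu2\|x-a\|^2$,*

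$$\|x-x^*\|^2\gtrsim C_h\min\Big\{\frac{\tau\eta}\mu,\ m^2\tau^2\eta^2\Big\}\qquad\text{for every }x\in\mathrm{conv}\{x_t:t\ge0\}.$$

When $m^2\ge1/(\mu\tau\eta)$, this matches the term of order $\tau\eta C_h/\mu$ in the proof of Theorem 2 of [1]. With $\eta$ proportional to $1/\sqrt T$, the ergodic rate proved there is thus attained on long signals without any gradient noise.

## 5 Conclusion

The cost of moving the proximal step to the workers depends on the geometry of the regularizer. It is of second order in $\tau/T$ for the $L_1$ norm, the group lasso and the nuclear norm. It is of first order for the fused lasso on long signals, and no tuning in the sense of Corollary 1 removes it.

These are worst-case statements. The hard instances depend on the horizon or the step-size, so they do not contradict the experiments on random data in [1]. We have not proved lower bounds for $\tau\le2$, for random delays, or for round-robin delays with diminishing step-sizes.

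## References

[1] Y. Li, L. Xu, X. Zhong, Q. Ling. Make workers work harder: decoupled asynchronous proximal stochastic gradient descent. arXiv:1605.06619, 2016.

[2] F. Niu, B. Recht, C. Ré, S. J. Wright. Hogwild!: a lock-free approach to parallelizing stochastic gradient descent. NIPS, 2011.

[3] A. Agarwal, J. C. Duchi. Distributed delayed stochastic optimization. NIPS, 2011.

[4] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.

[5] S. U. Stich, S. P. Karimireddy. The error-feedback framework: better rates for SGD with delayed gradients and compressed updates. JMLR 21, 2020.

[6] H. R. Feyzmahdavian, A. Aytekin, M. Johansson. An asynchronous mini-batch algorithm for regularized stochastic optimization. IEEE Trans. Automat. Control 61, 2016.

[7] J. Langford, A. Smola, M. Zinkevich. Slow learners are fast. NIPS, 2009.

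[8] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

[9] Z. Huo, B. Gu, H. Huang. Decoupled asynchronous proximal stochastic gradient descent with variance reduction. arXiv:1609.06804, 2016.

[10] E. Fridman, L. Fridman, E. Shustin. Steady modes in relay control systems with time delay and periodic disturbances. J. Dyn. Syst. Meas. Control 122, 2000.

[11] G. Zames, N. A. Shneydor. Dither in nonlinear systems. IEEE Trans. Automat. Control 21, 1976.

[12] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR 11, 2010.

[13] R. L. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, C. Tresser. Convex dynamics and applications. Ergodic Theory Dynam. Systems 25, 2005.

[14] Y. She. Sparse regression with exact clustering. Electron. J. Stat. 4, 2010.

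[15] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

# Appendix

Symbols introduced within a proof are local to it.

## Proof of Theorem 1

Put $t_0=K\kappa\tau$ with $K\ge192$, and $\alpha_t=\eta_{d(t)}$. Then $L\tau\eta_t\le1/8$ and $\eta_t\le\alpha_t\le2\eta_t$. Define

$$g^*=-\nabla f(x^*),\qquad\Delta_t=\nabla f(x_{d(t)})-\nabla f(x^*),\qquad\xi_t=\nabla f_{i_t}(x_{d(t)})-\nabla f(x_{d(t)}),$$

and $\delta_t=\mathbb E\|\Delta_t\|^2$. We have $g^*\in\partial h(x^*)$. By optimality of the proximal step, there is $g_t\in\partial h(x_t')$ such that

$$x_{t+1}-x_t=x'_t-x_{d(t)}=-\alpha_t(g_t-g^*+\Delta_t+\xi_t).\tag{3}$$

Fix $t$ and write $\eta=\eta_t$. For $0\le s\le t$, let $I_s=\{d(s),\dots,t\}\setminus\{s\}$. Summing (3) gives

$$x'_s-x_{t+1}=\eta\sum_{k\in I_s}(g_k-g^*)+E_s,\qquad E_s=\sum_{k\in I_s}\big[(\alpha_k-\eta)(g_k-g^*)+\alpha_k(\Delta_k+\xi_k)\big].\tag{4}$$

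Since $|I_t|\le\tau$, it follows that

$$\|x_t-x_{d(t)}\|=\|x_{t+1}-x'_t\|\le2\tau\eta\sqrt{C_h}+\|E_t\|.\tag{5}$$

Let $q=1-1/(2\tau)$ and $\pi_s=(1-q)q^{t-s}$, and set

$$W_t=\|E_t\|^2+\sum_{s=0}^t\pi_s\|E_s\|^2.$$

We have $q^\tau\ge1/2$, and $k\in I_s$ implies $s\le k+\tau$. Hence

$$\sum_s\pi_s\le1,\qquad\sum_{s:\,k\in I_s}\pi_s\le q^{t-k-\tau}\le4\tau\pi_k,\qquad1\le4\tau\pi_k\ \text{ for }k\in I_t.\tag{6}$$

**Step 1: Stale subgradients are almost monotone after thresholding.** Let $\Pi$ denote Euclidean projection.

**Lemma 1.** *Choose a set $Q$ and a number $B$ in one of the following ways, and put $\varrho=\max_{z\in Q}\|z\|$.*

*(a) For any $h$ satisfying Assumption 3, take $Q=\{0\}$ and $B=5C_h$.*

*(b) For the $L_1$ norm, group lasso or nuclear norm, take $Q=32\,\partial h(0)$ and $B=0$. Then $\varrho^2\lesssim C_h$.*

*(c) For the fused lasso, take $Q=8\lambda\,\partial\omega(0)$ with $\omega(x)=\sum_{i<j}|[x]_i-[x]_j|$, and $B=0$. Then $\varrho^2\lesssim m^2C_h$.*

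*In each case, $y=x_{t+1}-\Pi_{\tau\eta Q}(x_{t+1})$ satisfies*

$$\langle y-x^*,g_t-g^*\rangle\ge-\tau\eta B-\frac{W_t}{\tau\eta}.$$

*Proof.* (a) Monotonicity of $\partial h$ bounds the left side below by $\langle x_{t+1}-x'_t,g_t-g^*\rangle$. By (5), this is at least $-4\tau\eta C_h-2\sqrt{C_h}\|E_t\|$. Young's inequality gives the claim.

In (b) and (c), $h$ is a seminorm, so $\langle x^*,g_t\rangle\le h(x^*)=\langle x^*,g^*\rangle$. It therefore suffices to bound $\langle y,g_t-g^*\rangle$.

(b) Consider the nuclear norm first. Let $x_{t+1}=\sum_j\sigma_ju_jv_j^\top$ be a singular value decomposition, and let $r=32\tau\eta\lambda$. Then $y=\sum_j(\sigma_j-r)_+u_jv_j^\top$. For a matrix $X$, write

$$\widehat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$

The matrices $\Gamma_s=\widehat{g_s}/\lambda$ and $\Gamma^*=\widehat{g^*}/\lambda$ are symmetric with operator norm at most one.

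Fix $j$ with $\sigma=\sigma_j>r$. The unit vector $p=(u_j,v_j)/\sqrt2$ satisfies $\widehat{x_{t+1}}p=\sigma p$. Define

$$b_s=\|(\widehat{x'_s}-\sigma I)p\|,\qquad\nu_s=\|\widehat{E_s}p\|,\qquad\varepsilon=\|(I-\Gamma^*)p\|.$$

Let $P_s$ project onto the eigenspaces of $\widehat{x_s'}$ with nonpositive eigenvalues. These eigenvalues are at distance at least $\sigma$ from $\sigma$, so $\|P_sp\|\le b_s/\sigma$. Since $g_s\in\partial h(x_s')$, the matrix $\Gamma_s$ fixes every eigenvector of $\widehat{x_s'}$ with positive eigenvalue. Thus $I-\Gamma_s=P_s(I-\Gamma_s)P_s$, and

$$\|(I-\Gamma_s)p\|\le2b_s/\sigma,\qquad p^\top(I-\Gamma_s)p\le2b_s^2/\sigma^2.\tag{7}$$

Applying the symmetrized form of (4) to $p$ yields

$$b_s\le\eta\lambda\sum_{k\in I_s}(\varepsilon+2b_k/\sigma)+\nu_s.\tag{8}$$

Let $\bar b=\sum_s\pi_sb_s$ and $\bar\nu=\sum_s\pi_s\nu_s$. We use (8) twice, first summed with the weights $\pi_s$ and then at $s=t$. By (6), $4\tau\eta\lambda=r/8$ and $\sigma>r$, we obtain

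$$\bar b\le\frac{r\varepsilon}8+\frac{\bar b}4+\bar\nu,\qquad b_t\le\frac{r\varepsilon}8+\frac{\bar b}4+\nu_t.$$

Therefore $b_t\le r\varepsilon/6+\bar\nu/3+\nu_t$.

Since $0\preceq I-\Gamma^*\preceq2I$, we have $p^\top(I-\Gamma^*)p\ge\varepsilon^2/2$. Together with (7), this gives

$$\frac1\lambda u_j^\top(g_t-g^*)v_j=p^\top(\Gamma_t-\Gamma^*)p\ge\frac{\varepsilon^2}2-\frac{2b_t^2}{\sigma^2}\ge-\frac6{\sigma^2}\Big(\nu_t^2+\sum_s\pi_s\nu_s^2\Big).$$

Multiply by $\lambda(\sigma-r)$, use $(\sigma-r)/\sigma^2\le1/(4r)$, and sum over $j$. For each $s$, the sum of $\nu_s^2$ over $j$ is at most $\frac12\sum_j(\|E_sv_j\|^2+\|E_s^\top u_j\|^2)\le\|E_s\|^2$. Hence

$$\langle y,g_t-g^*\rangle\ge-\frac{6\lambda}{4r}W_t\ge-\frac{W_t}{\tau\eta}.$$

For the group lasso, map $x$ to the matrix whose $i$th column agrees with $x$ on group $i$ and is zero elsewhere. This map is a linear isometry, and the singular values of the image are the group norms. It sends subgradients to subgradients and commutes with thresholding. The argument above used only (4) and the subgradient inclusions, so it applies to the images. The $L_1$ norm is the case of singleton groups.

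(c) The coordinates of points of $Q$ are at most $8\lambda m$ in absolute value, which gives the bound on $\varrho$. Let $c=8\tau\eta\lambda$. By Moreau's identity, $y=\mathrm{Prox}_{c,\omega}(x_{t+1})$. Thus

$$[x_{t+1}-y]_i=c\sum_{k\ne i}s_{ik},\qquad s_{ik}=-s_{ki}\in\mathrm{Sign}([y]_i-[y]_k),$$

where $\mathrm{Sign}=\partial|\cdot|$. If $[y]_i>[y]_j$, then $s_{ij}-s_{ji}=2$ and $s_{ik}\ge s_{jk}$ for all other $k$. Consequently $[x_{t+1}]_i-[x_{t+1}]_j\ge[y]_i-[y]_j+2c$.

Write $g_t=\lambda R^\top z$ and $g^*=\lambda R^\top z^*$, with $z_j\in\mathrm{Sign}([Rx_t']_j)$ and $|z_j^*|\le1$. Then

$$\langle y,g_t-g^*\rangle=\lambda\sum_j[Ry]_j(z_j-z_j^*).$$

Suppose that $[Ry]_j$ is nonzero with sign $\varsigma$. Every subgradient $g$ has $\|Rg\|_\infty\le4\lambda$, so (4) gives

$$\varsigma[Rx'_t]_j\ge|[Ry]_j|+c-|[RE_t]_j|.$$

If the left side is positive, then $z_j=\varsigma$ and the $j$th summand is nonnegative. Otherwise $|[Ry]_j|\le|[RE_t]_j|-c\le[RE_t]_j^2/(4c)$. The inner product is therefore at least $-2\lambda\|RE_t\|^2/(4c)\ge-\|E_t\|^2/(\tau\eta)$. ∎

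**Step 2: The remainder $W_t$.** Fix $s\le t$ and put $\chi=3+(t-s)/\tau$. Then $|I_s|\le\chi\tau$, and each $k\in I_s$ has $t-d(k)\le(\chi-1)\tau$. Since $t_0\ge\tau$, it follows that

$$\alpha_k\le\chi\eta,\qquad0\le\alpha_k-\eta=\frac\mu{24}\alpha_k\eta\,(t-d(k))\le\mu\chi^2\tau\eta^2.$$

The $\xi_k$ are martingale differences, and their coefficients in (4) are deterministic. Applying Cauchy–Schwarz to the other terms gives

$$\mathbb E\|E_s\|^2\lesssim\chi^6\Big(\mu^2\tau^4\eta^4C_h+\tau\eta^2C_f+\tau\eta^2\sum_{k\in I_s}\delta_k\Big).$$

We have $\pi_s\chi^6\lesssim\tau^{-1}e^{-(t-s)/(4\tau)}$ and $\mu\tau\eta\le1$, and $k\in I_s$ implies $s\le k+\tau$. Summing over $s$ therefore yields

$$\frac{\mathbb EW_t}\tau\lesssim L\tau^2\eta^3C_h+\eta^2C_f+\eta^2\sum_{k\le t}e^{-(t-k)/(4\tau)}\delta_k.\tag{9}$$

**Step 3: The potential.** Let $M=\max_{z\in Q}\langle z,x^*\rangle$. For $\rho>0$, define

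$$\begin{aligned}V_\rho(x)&=\min_{z\in Q}\Big\{\tfrac12\|x-x^*-\rho z\|^2+\rho\big(M-\langle z,x^*\rangle\big)\Big\}\\&=\tfrac12\mathrm{dist}(x,\rho Q)^2-\langle x^*,x\rangle+\tfrac12\|x^*\|^2+\rho M.\end{aligned}$$

The second form shows that $V_\rho$ is convex, with the 1-Lipschitz gradient $x-\Pi_{\rho Q}(x)-x^*$. The first form shows that $V_\rho\ge0$ and

$$\tfrac14\|x-x^*\|^2-\tfrac12\rho^2\varrho^2\le V_\rho(x)\le\|x-x^*\|^2+\rho^2\varrho^2.\tag{10}$$

Keeping the minimizing $z$ fixed also gives

$$V_{\rho'}(x)\le V_\rho(x)+(\rho-\rho')\varrho\|x-x^*\|\qquad(0<\rho'\le\rho).\tag{11}$$

Write $V=V_{\tau\eta}$ and $\tilde x=x_t-\alpha_t(\Delta_t+\xi_t)$. By convexity, (3) and Lemma 1,

$$V(x_{t+1})\le V(\tilde x)-\alpha_t\langle y-x^*,g_t-g^*\rangle\le V(\tilde x)+2\tau\eta^2B+2W_t/\tau.$$

By smoothness of $V$,

$$\mathbb EV(\tilde x)\le\mathbb EV(x_t)-\alpha_t\mathbb E\langle\nabla V(x_t),\Delta_t\rangle+\tfrac12\alpha_t^2(\delta_t+C_f).$$

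Strong convexity and cocoercivity give $\langle x_{d(t)}-x^*,\Delta_t\rangle\ge\frac\mu2\|x_{d(t)}-x^*\|^2+\frac1{2L}\|\Delta_t\|^2$. Moreover, $\nabla V(x_t)$ is within $\|x_t-x_{d(t)}\|+\tau\eta\varrho$ of $x_{d(t)}-x^*$. Young's inequality then yields

$$\langle\nabla V(x_t),\Delta_t\rangle\ge\frac\mu4\|x_t-x^*\|^2+\frac{\|\Delta_t\|^2}{4L}-3L\|x_t-x_{d(t)}\|^2-2L\tau^2\eta^2\varrho^2.$$

Define $\eta_{-1}$ by the step-size formula. Since $\eta_{t-1}-\eta\le\mu\eta^2$, inequality (11) gives

$$V(x_t)\le V_{\tau\eta_{t-1}}(x_t)+\frac{\mu\eta}8\|x_t-x^*\|^2+2\mu\tau^2\eta^3\varrho^2.$$

Let $U_t=\mathbb EV_{\tau\eta_{t-1}}(x_t)$. Combine the last four displays with (5), (9) and the upper bound in (10). Using $\alpha_t\le1/(4L)$ and $\mu\eta_t/8=3/(t+t_0)$, we obtain

$$\begin{aligned}U_{t+1}\le{}&\Big(1-\frac3{t+t_0}\Big)U_t-\frac{\eta_t\delta_t}{8L}+C\eta_t^2\sum_{k\le t}e^{-(t-k)/(4\tau)}\delta_k\\&+C\eta_t^2(C_f+\tau B)+CL\tau^2\eta_t^3(C_h+\varrho^2),\end{aligned}\tag{12}$$

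where the absolute constant $C$ does not depend on $K$.

**Step 4: Summation.** Multiply (12) by $(t+t_0)^3$ and sum over $t<T$. The $U$ terms telescope, because $u^3(1-3/u)\le(u-1)^3$ for $u\ge1$. The quantity $(t+t_0)^3\eta_t^2$ is proportional to $t+t_0$, so

$$\sum_{t\ge k}(t+t_0)^3\eta_t^2e^{-(t-k)/(4\tau)}\lesssim\tau(k+t_0)^3\eta_k^2\le\frac{24}K(k+t_0)^3\frac{\eta_k}L.$$

For a sufficiently large absolute $K$, the total coefficient of each $\delta_k$ is thus nonpositive. Applying (10) at times $0$ and $T$ gives

$$\mathbb E\|x_T-x^*\|^2\lesssim\frac{t_0^3\|x_0-x^*\|^2}{(T+t_0)^3}+\frac{C_f+\tau B}{\mu^2(T+t_0)}+\frac{\kappa\tau^2(C_h+\varrho^2)}{\mu^2(T+t_0)^2}.$$

Since $\kappa\tau\le t_0$, choice (a) bounds the terms involving $h$ by $O(\tau/T)\,C_h/\mu^2$. Choice (b) gives the factor $\kappa\tau^2/T^2$ instead, and choice (c) gives $\kappa m^2\tau^2/T^2$. The algorithm does not depend on the choice, so both (a) and (c) apply to the fused lasso. ∎

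## Proof of Theorem 2

The following observation lets us remove terms of the regularizer by moving far from their kinks.

**Lemma 2.** *Let $h=h_0+h_1$ with $h_0,h_1$ convex, and let $x_t$, $x_t'$ and $x^*$ belong to a run of (2) for $(f,h_0)$. Suppose that $h_0(\cdot+e)=h_0$, and that one vector $g$ is a subgradient of $h_1$ at $x^*+e$ and at every $x'_t+e$. Then the run for $(f(\cdot-e)-\langle g,\cdot\rangle,\,h)$ from $x_0+e$ has iterates $x_t+e$ and solution $x^*+e$.*

*Proof.* In the optimality conditions for the solution and for each proximal step, the subgradient $g$ cancels the added linear term. ∎

**Step 1: Reductions.** For the group lasso, consider the subspace spanned by the first coordinate of each group. For the nuclear norm, consider the diagonal matrices. The proximal operator preserves this subspace and acts on it as the proximal operator of the $L_1$ norm in $\mathbb R^N$. An $L_1$ instance therefore extends to both regularizers by adding $\frac\mu2\|\cdot\|^2$ on the orthogonal complement.

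For the $L_1$ norm, we may leave the last coordinate unpenalized. Lemma 2, with $e$ a large multiple of the last basis vector, restores its penalty. It remains to treat this truncated $L_1$ norm and the fused lasso.

**Step 2: Three vectors.** Let $\gamma\in(0,1]$ be an absolute constant to be chosen later, and put

$$\bar\eta=\frac\gamma{\mu T},\qquad\theta=\frac{\tau\bar\eta}6.$$

Let $\ell=1$ for the truncated $L_1$ norm, and $\ell=\lfloor\min\{(m-1)/4,\sqrt{T/(\kappa\tau)}\}\rfloor\ge1$ for the fused lasso. In both cases $L\theta\ell^2\le1$. We construct mutually orthogonal vectors $a,b,w$ such that

- (P1) $\|b\|=1$ and $h(b)=0$;
- (P2) $\pm w\in\partial h(a\pm uw)$ for every $u\ge\theta$;
- (P3) $La\in\partial h(0)$ and $\|a\|^2\gtrsim C_h\ell^2\theta^2$, with a constant independent of $\gamma$.

For the truncated $L_1$ norm, let $b$ be the last basis vector. On the first $2\lfloor(m-1)/2\rfloor$ coordinates set $[w]_i=\lambda$ and $[a]_i=(-1)^i\lambda\theta$, and set the remaining coordinates to zero. The required properties are immediate.

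For the fused lasso, let $b=\mathbf 1/\sqrt m$ and $w=\lambda R^\top\varsigma$ with $\varsigma_j=(-1)^j$. Let $\phi$ be the triangular wave with $\phi(j)=\min\{j,2\ell-j\}$ for $0\le j\le2\ell$ and $\phi(j+2\ell)=-\phi(j)$. Set

$$[a]_i=\lambda\theta\,\phi(i-1)\quad\text{for }i-1\le4\ell\Big\lfloor\frac{m-1}{4\ell}\Big\rfloor,$$

and $[a]_i=0$ for larger $i$.

Clearly $w\perp b$, and (P1) holds. The vector $a$ vanishes at both ends, and $[w]_i=2\lambda(-1)^i$ in between. The antiperiodicity of $\phi$ thus gives $a\perp b$ and $a\perp w$. Property (P2) holds because $|[Ra]_j|\le\lambda\theta$ and $\varsigma_j[Rw]_j\ge3\lambda$. The set $\partial h(0)$ consists of the vectors with sum zero whose partial sums are at most $\lambda$ in absolute value. The partial sums of $La$ lie in $[0,L\lambda\theta\ell^2]$, so $La\in\partial h(0)$. Finally, $\|a\|^2\gtrsim m\ell^2\lambda^2\theta^2$, which proves (P3).

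**Step 3: The loss.** Define

$$f(x)=\frac\mu2\|x-a\|^2+\frac\mu2\langle c,x-a\rangle^2,\qquad c=b+\sqrt{\kappa-2}\,\frac a{\|a\|}.$$

Its Hessian $H$ has eigenvalues $\mu$ and $L$, and it satisfies $Hw=\mu w$ and $b^\top Hb=2\mu$. Let $\nu=\frac12\sqrt{\kappa-2}\,\|a\|$. A direct computation gives $\nabla f(\nu b)=-La/2$. By (P1), $\partial h(\nu b)=\partial h(0)$, and this set contains $La/2$ by (P3). Hence $x^*=\nu b$.

**Step 4: Reads that avoid the kinks.** Start from $x_0=a+u_0w$, where $u_0=(\theta+\eta_0)/(1-\mu\eta_0)\le3/L$. Since $w$ and $La$ are subgradients,

$$\|x_0-x^*\|^2=\frac{\kappa+2}4\|a\|^2+u_0^2\|w\|^2\le\Big(\frac{\kappa+2}4+9\Big)\frac{C_h}{L^2}\le\frac{4C_h}{\mu L}.$$

As long as $x_t=a+u_tw$, call the time $t$ *safe* if $(1-\mu\eta_t)|u_t|\ge\theta+\eta_t$. Time $0$ is safe. By (P2), a worker that reads at a safe time $s$ returns the increment

$$-\eta_s(\mu u_s+\operatorname{sgn}u_s)\,w.$$

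The coefficient of $w$ has absolute value at least $\eta_s/(1-\mu\eta_s)$.

Let $d(t)$ be the latest safe time not exceeding $t$. Use this rule for $t<T_1$, where $T_1$ is the first unsafe time with $\eta_{T_1}<\bar\eta$, or $T_1=T$ if there is no such time before $T$. The iterates $x_0,\dots,x_{T_1}$ then lie on the line $a+\mathbb Rw$, so they are orthogonal to $b$.

We check the delay bound. Suppose that $t<T_1$ is unsafe, and let $s=d(t)$. Then $\eta_s\ge\eta_t\ge\bar\eta$. The numbers $u_{s+1},\dots,u_t$ form an arithmetic progression. Because the step-sizes are nonincreasing, each has absolute value less than $(\theta+\eta_s)/(1-\mu\eta_s)$. Therefore

$$t-s-1<\frac{2(\theta+\eta_s)}{\eta_s}\le2+\frac\tau3\le\tau,$$

and so $t-s\le\tau$.

**Step 5: The remaining steps are too small.** If $T_1<T$, set $d(t)=t$ for $t\ge T_1$. Since $T_1$ is unsafe, $|u_{T_1}|\le\frac32(\theta+\bar\eta)\le5\theta$. By (P3) and $\|a\|\le2\nu$, we have $\|x_{T_1}-x^*\|^2\le C_1\nu^2$ for an absolute constant $C_1\ge1$ independent of $\gamma$.

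Put $e_t=x_t-x^*$ and $\|e\|_H^2=e^\top He$. For $t\ge T_1$, nonexpansiveness of the proximal operator gives

$$\|e_{t+1}\|^2\le\|(I-\eta_tH)e_t\|^2\le\|e_t\|^2-\eta_t\|e_t\|_H^2.$$

Thus $\sum_{T_1\le t<T}\eta_t\|e_t\|_H^2\le C_1\nu^2$. All subgradients of $h$ are orthogonal to $b$, so $\langle b,x_{t+1}-x_t\rangle=-\eta_tb^\top He_t$. By Cauchy–Schwarz, every $t\le T$ satisfies

$$|\langle b,x_t\rangle|\le\sqrt{2\mu}\sum_{T_1\le s<T}\eta_s\|e_s\|_H\le\sqrt{2\mu T\bar\eta C_1}\,\nu=\sqrt{2\gamma C_1}\,\nu.$$

Choose $\gamma=1/(8C_1)$. All the iterates, and hence all their convex combinations $x$, then satisfy $\langle b,x\rangle\le\nu/2$. Since $\langle b,x^*\rangle=\nu$,

$$\|x-x^*\|^2\ge\frac{\nu^2}4\gtrsim\kappa C_h\ell^2\theta^2\gtrsim\frac{C_h}{\mu^2}\Psi_h.\qquad∎$$

## Proof of Corollary 1

For $T\ge\kappa\tau$ and the permitted starting points, the first term in Theorem 1 is at most

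$$\frac{4C_h\kappa\tau^2}{\mu^2T^2}+\frac{C_f}{\mu^2T}.$$

Since $\kappa\tau^2/T^2\le\Psi_h$, the upper bound follows.

Theorem 2 supplies the lower bound $C_h\Psi_h/\mu^2$. For the noise term, use the same reductions and the same vector $b$. Take $n=2$, no delay, and

$$f_{1,2}(x)=\frac\mu2\|x\|^2\pm\sqrt{C_f}\,\langle b,x\rangle,\qquad x_0=\sqrt{\frac{C_f}{\mu^2T}}\;b.$$

Then $x^*=0$, and the iterates stay on $\mathbb Rb$, where the proximal operator is the identity. There are finitely many sample paths, so one offset in Lemma 2 serves for all of them.

The number $\langle b,\hat x\rangle$ is a combination of $\langle b,x_0\rangle$ and $T$ independent symmetric variables $\pm\sqrt{C_f}/\mu$. Its coefficients $c_0,\dots,c_T$ are deterministic and sum to one. By Cauchy–Schwarz,

$$\mathbb E\|\hat x\|^2=\frac{C_f}{\mu^2}\Big(\frac{c_0^2}T+\sum_{s=1}^Tc_s^2\Big)\ge\frac{C_f}{2\mu^2T}.$$

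The larger of the two lower bounds is at least half their sum. ∎

## Proof of Theorem 3

Let $\zeta\in(0,1/150]$ be a sufficiently small absolute constant. Put $\tau_0=\zeta^{-2}$, $\beta=\mu\eta$ and $E=\zeta^2\tau\ge1$. In Steps 1–5, implied constants do not depend on $\zeta$. We first treat a signal with $p+1$ coordinates, where

$$p\ge5,\qquad\beta\tau p^2\le\zeta^2.\tag{13}$$

In particular, $\beta\tau^2\le E/p^2$.

**Step 1: The recursion for the differences.** Take $a=(\zeta\lambda/\mu)R^\top\mathbf 1$. Since $\mu a\in\partial h(0)$, we have $x^*=0$. Let $A=RR^\top$, the $p\times p$ tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. Let $\iota_j=[A\mathbf 1]_j$, which is $1$ for $j\in\{1,p\}$ and $0$ otherwise.

Put $v(t)=Rx_t/(\eta\lambda)$, and let $\lambda R^\top z(t)$ be the subgradient produced by the proximal step taken from $x_t$. Extend $v$ and $z$ to negative times by their values at $0$. For integers $t\ge0$, recursion (2) gives

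$$z_j(t)\in\mathrm{Sign}\big((1-\beta)v_j(t)-[Az(t)]_j+\zeta\iota_j\big),\tag{14}$$

$$v_j(t+1)-v_j(t)=-[Az(t-\tau)]_j+\zeta\iota_j-\beta v_j(t-\tau).\tag{15}$$

We always have $|[Az]_j-\zeta\iota_j|\le4$. Hence $z_j(t)=\operatorname{sgn}v_j(t)$ whenever $|v_j(t)|\ge5$. Interpolate $v$ linearly to real times $r$.

A *front* consists of real times $s_1,\dots,s_p\ge\tau/5$ and alternating signs $\epsilon_1,\dots,\epsilon_p$ such that

- (F1) $v_j(s_j)=-2$;
- (F2) $z_j(t)=-\epsilon_j$ for all integers $t\in[s_j-1.5\tau,\,s_j-5]$;
- (F3) $|v_j(r)|\le11\tau$ for all $r\le s_j$;
- (F4) the lags $D_j=\epsilon_j(s_{j+1}-s_j)$ lie in $[\zeta\tau,3\zeta\tau]$ for $1\le j<p$.

By (F4), $20\le D_j\le\tau/50$. Note also that $s_{j-1}-s_j=\epsilon_jD_{j-1}$.

To obtain a first front, set

$$\epsilon_j=(-1)^j,\qquad s_j=\frac\tau4-\epsilon_j\zeta\tau,\qquad k_j=\epsilon_j(4-\iota_j)+\zeta\iota_j.$$

Choose $x_0$ with coordinate sum zero and $v_j(0)=-(2+k_js_j)/(1-\beta s_j)$. Then $z_j(0)=-\epsilon_j$, and $v_j$ is affine on $[0,\tau]$ with slope $k_j-\beta v_j(0)$. Properties (F1)–(F4) follow, with $D_j=2\zeta\tau$.

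**Step 2: The subgradients near a front.** Consider any front, and let $J_j=[s_j-0.4\tau,\,s_j+2.4\tau]\cap[0,\infty)$. By (15), (F1), (F3) and induction over time, $|v_j|\le11\tau$ up to time $s_j+2.4\tau$, and its slope is at most $4.1$ in absolute value.

For $r\in J_j$ with $r\le s_j+0.9\tau$, property (F2) determines the entries of $z$ that occur in (15). The slope of $v_j$ there is

$$\epsilon_j(4-\iota_j)+\zeta\iota_j+O(\beta\tau).\tag{16}$$

So $\epsilon_jv_j$ increases at rate at least $2.9$ until time $s_j+0.9\tau$, and afterwards decreases at rate at most $4.1$. It therefore stays above $5$ on $[s_j+5,s_j+1.5\tau]$, and

$$z_j(t)=\epsilon_j\qquad\text{for }t\in[s_j+5,\,s_j+1.5\tau].\tag{17}$$

Now let $1<i<p$ and $|t-s_i|<5$. If $\epsilon_i=1$, both neighbors of $i$ have front times at least $20$ later than $s_i$. If $\epsilon_i=-1$, both have front times at least $20$ earlier. By (F2) or (17), respectively, $z_{i-1}(t)=z_{i+1}(t)=1$.

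Thus (14) says that $z_i(t)$ is the number $((1-\beta)v_i(t)+2)/2$ clipped to $[-1,1]$. By (F1) and (16), this number equals $2\epsilon_i(t-s_i)+O(\beta\tau)$. Consequently

$$z_i(t)=\epsilon_i\Big(\big|t-s_i+\tfrac12\big|-\big|t-s_i-\tfrac12\big|\Big)+O(\beta\tau).\tag{18}$$

For $i\in\{1,p\}$ and $|t-s_i|<5$, the same formula holds with error $O(1)$. For every $i$ and $5\le|t-s_i|\le1.5\tau$, it holds with no error.

**Step 3: The next crossing times.** Put $\sigma_i=s_i+\tau+\frac12$ and substitute (18) into (15). The sum over time telescopes, and $A_{ji}\epsilon_i=|A_{ji}|\epsilon_j$. For $r\in J_j$ we obtain

$$v_j(r)=-2+\epsilon_j\sum_i|A_{ji}|\big(\sigma_i-s_j-|r-\sigma_i|\big)+\zeta\iota_j(r-s_j)+\mathrm{err}_j(r).\tag{19}$$

The terms containing $\beta$ contribute $O(\beta\tau^2)$ to the error. An index $i\in\{1,p\}$ with $A_{ji}\ne0$ contributes $O(1)$. Linear interpolation contributes $O(1)$, and only when $|r-\sigma_i|<1$. Hence $\mathrm{err}_j(r)=O(E)$ always, and $\mathrm{err}_j(r)=O(E/p^2)$ if $3\le j\le p-2$ and $r\ge s_j+1.1\tau$.

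For $\Lambda\in[1.1\tau,2.4\tau]$, with the convention $D_0=D_p=0$, equation (19) becomes

$$\epsilon_j\big(v_j(s_j+\Lambda)+2\big)=(4-\iota_j)(2\tau+1-\Lambda)+\epsilon_j\big(2D_{j-1}+2D_j+\zeta\iota_j\Lambda+\mathrm{err}_j\big).\tag{20}$$

By (15) and (17), the left side decreases in $\Lambda$ at rate at least $2.9$. It is positive at $1.9\tau$ and negative at $2.1\tau$. Let $\Lambda_j$ be its zero, and set $s_j'=s_j+\Lambda_j$ and $\epsilon_j'=-\epsilon_j$.

These new times and signs satisfy (F1) and (F3). They also satisfy (F2), by (17) and because $\epsilon_jv_j\ge5$ on $[s_j+1.1\tau,s_j'-5]$. It remains to control the new lags.

**Step 4: A maximum principle for the lags.** Put $e_j=D_j-2\zeta\tau$ for $1\le j<p$, and $\psi_j=\epsilon_j(\Lambda_j-2\tau-1)$. Equation (20) first shows that $\Lambda_j=2\tau+O(\zeta\tau)$, so $\zeta\Lambda_j=2\zeta\tau+O(E)$. It then gives

$$\psi_j=2\zeta\tau+\frac{e_{j-1}+e_j}2+\frac{\mathrm{err}_j}4\quad(1<j<p),\qquad\psi_1=2\zeta\tau+\frac23e_1+O(E),$$

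and likewise $\psi_p=2\zeta\tau+\frac23e_{p-1}+O(E)$.

The new lags are $D_j'=-D_j+\psi_j+\psi_{j+1}$. For an absolute constant $C_2$, the deviations $e_j'=D'_j-2\zeta\tau$ therefore satisfy

$$|e_j'|\le\frac{|e_{j-1}|+|e_{j+1}|}2+\begin{cases}C_2E/p^2,&3\le j\le p-3,\\C_2E,&j\in\{2,p-2\},\end{cases}$$

$$|e_1'|\le\frac{|e_1|}6+\frac{|e_2|}2+C_2E,\qquad|e_{p-1}'|\le\frac{|e_{p-1}|}6+\frac{|e_{p-2}|}2+C_2E.$$

Define $B_j=C_2E\,(12+j(p-j)/p^2)$ for $2\le j\le p-2$. Define $B_1$ and $B_{p-1}$ by the same formula with $10$ in place of $12$. Then

- $(B_{j-1}+B_{j+1})/2=B_j-C_2E/p^2$ for $3\le j\le p-3$;
- $(B_{j-1}+B_{j+1})/2\le B_j-C_2E$ for $j\in\{2,p-2\}$;
- $B_1/6+B_2/2+C_2E\le(11/6+13/2+1)C_2E\le B_1$, and symmetrically at the other end.

So the bounds $|e_j|\le B_j$ pass from one front to the next. They hold for the first front, and they imply (F4) once $13C_2\zeta\le1$. By induction there is an infinite sequence of fronts, each with $D_j=2\zeta\tau+O(E)$.

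**Step 5: A permanent ramp.** Fix one of these fronts, an index $2\le j\le p-2$, and $r\in J_j\cap J_{j+1}$. By Step 4, $\sigma_{j-1}=\sigma_{j+1}+O(E)$ and $\sigma_{j+2}=\sigma_j+O(E)$. Put $\Sigma=2\sum_{i\in\{j,j+1\}}(\sigma_i-|r-\sigma_i|)$. Equation (19) gives

$$v_j(r)=\epsilon_j(\Sigma-4s_j)+O(E),\qquad v_{j+1}(r)=-\epsilon_j(\Sigma-4s_{j+1})+O(E).$$

For small $\zeta$, it follows that $v_j(r)+v_{j+1}(r)=4D_j+O(E)\ge\zeta\tau$.

The first front has $s_j\le0.3\tau$, and successive front times differ by between $1.9\tau$ and $2.1\tau$. The sets $J_j\cap J_{j+1}$ of successive fronts therefore cover $[0,\infty)$. Every iterate, and hence every convex combination $x$ of iterates, satisfies

$$[x]_j-[x]_{j+2}\ge\zeta\tau\eta\lambda\qquad(2\le j\le p-2).$$

The squares of $k$ numbers with consecutive gaps at least $\delta$ sum to at least $\delta^2k(k^2-1)/12$. Applying this to the first $k=\lfloor p/2\rfloor$ even coordinates gives

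$$\|x-x^*\|^2\gtrsim p^3(\zeta\tau\eta\lambda)^2.\tag{21}$$

**Step 6: Signals of any length.** Fix $\zeta$ as above. Let $c_0=\zeta^2/144$ and

$$\ell=\min\Big\{m,\Big\lfloor\frac\zeta{2\sqrt{\beta\tau}}\Big\rfloor\Big\}\ge6.$$

Divide the coordinates into consecutive blocks with lengths between $\ell$ and $2\ell$. Each block satisfies (13). Let $h_0$ be the fused lasso without the terms that join different blocks, and use the construction above on every block.

The resulting run for $h_0$ and its proximal outputs are bounded, because $|v_j|\le11\tau$ and the block sums remain zero. Apply Lemma 2 with an offset that is constant on each block and has sufficiently large jumps between blocks. This restores $h$, and the loss keeps the form $\frac\mu2\|x-a\|^2$ up to an additive constant. Summing (21) over the blocks gives

$$\|x-x^*\|^2\gtrsim m\ell^2(\tau\eta\lambda)^2\gtrsim C_h\min\Big\{\frac{\tau\eta}\mu,\ m^2\tau^2\eta^2\Big\}.\qquad∎$$
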